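# The Generalization Benefits of Depth in Fully Connected Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can depth improve generalization when it changes neither the functions a network represents nor the solution its training converges to? Fully connected linear networks with one output are the test case, and the known results, which describe the end of training, point to a negative answer. We show that with early stopping the answer is positive at every depth. Following the radial view of depth proposed by Ren, Ma and Ying, we find that a network that is fitting label noise applies a negative ridge penalty to the signal. In the benign overfitting regime, this cancels the leading bias when the mean squared training residual equals $\sigma^2/L^2$, where $\sigma^2$ is the noise variance and $L$ the depth. We also find an explicit critical sample size that strictly decreases with depth. Consequently, for every $L$ there are Gaussian regression problems on which gradient flow attains risk $O(1/n)$ at depth $L+1$, while at depth $L$ its risk is bounded away from zero for all initialization scales and stopping times.

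## 1 INTRODUCTION

Depth is known to help in two ways. It enlarges the class of functions that can be represented efficiently (Telgarsky, 2016; Safran and Lee, 2022). It also changes which interpolant is selected, favoring sparsity in diagonal networks (Woodworth et al., 2020) and low rank in matrix factorization (Arora et al., 2019).

Neither mechanism operates in a fully connected linear network with one output. Such a network represents the linear functions at every depth, and its implicit bias is Euclidean at every depth (Gunasekar et al., 2018; Ji and Telgarsky, 2019; Yun et al., 2021). Chatterji and Long (2023) examined whether depth helps in benign overfitting, and concluded that it does not improve the ability of the interpolant to absorb noise. All these results concern the limit of training. They leave open the following problem.

> *Can gradient flow on a deeper fully connected linear network generalize better, by more than a constant factor, than optimally stopped gradient flow on a shallower one? If so, does the gain end at some depth?*

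We answer the first question positively and the second negatively. We start from two observations:

- Many weak features together act as a ridge penalty on the strong ones. No stopping time removes the resulting bias from a shallow model.
- Ren et al. (2024) model depth by the radial reparametrization $\alpha=\|w\|^{L-1}w$ of linear regression. In such a model, a change of the norm in any direction rescales the predictor in every direction.

Ren et al. use this coupling, together with a separation of time scales, to explain why SGD lowers the norm after the data have been fitted. We apply the same two ideas to deterministic training before interpolation, when the norm is rising. The slow fitting of the noise inflates the signal, and at the right moment the inflation offsets the bias.

### 1.1 Contribution

- We derive an explicit relation between the training and testing losses during the fitting of the noise. It yields a stopping rule under which every depth $L\ge2$ reduces the squared bias from order $\Lambda^2$ to order $\Lambda^4$, where $\Lambda$ is the penalty induced by the weak features (Theorems 3.3 and 3.4).
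- In a single-spike model with strong noise, we find the critical sample size for consistency at each depth (Theorem 3.7).
- We deduce a strict hierarchy. With tuned initialization scales and stopping time, depth $L+1$ is never worse than depth $L$, and it is sometimes better by a factor of order $n$ (Corollary 3.8).

### 1.2 Related Works

**Deep Linear Networks.** The conservation laws and the end-to-end dynamics that we use go back to Saxe et al. (2014), Du et al. (2018) and Arora et al. (2018). Advani et al. (2020) use a reduction to a scalar chain to study overtraining. Azulay et al. (2021) introduce a time change to identify the implicit bias, and Vega et al. (2026) develop it for radial mirror maps. Lemma 3.1 is a version of these known reductions. Depth is known to affect early stopping in diagonal networks (Li et al., 2021), through sparsity. We know of no earlier separation in risk between depths for fully connected linear networks with one output and an uninformative initialization.

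**Self-Induced Regularization.** The penalty created by weak features is central to benign overfitting (Bartlett et al., 2020, 2021). It can make a negative ridge penalty optimal (Kobak et al., 2020; Wu and Xu, 2020; Tsigler and Bartlett, 2023), or make it useful to inflate the interpolant (Freeman, 2025). Wu et al. (2025) compare algorithms instance by instance. They prove that gradient descent dominates ridge regression with nonnegative penalty, yet can be polynomially worse than one-pass SGD. These improvements on gradient descent change the objective or the algorithm. We keep full-batch gradient flow on the unpenalized square loss and change only the depth.

## 2 MOTIVATING OBSERVATIONS

This section is informal, and the proofs do not use it.

### 2.1 Two Implicit Penalties

Suppose the normalized Gram matrix of the weak features is close to $\Lambda I$. Under shallow gradient flow, the coefficients $h$ of the strong features follow
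$$h'\approx\Sigma_H(h^*-h)-\Lambda h .$$
They settle short of their target $h^*$, by about $\Lambda\Sigma_H^{-1}h^*$.

In a deep network the predictor is $\alpha=\Gamma w$. The first layer $w$ accumulates gradients, and the other layers supply a gain $\Gamma\approx\|w\|^{L-1}$. After a change of time, the product rule adds a term $\mu h$ to the equation above, with $\mu=\Gamma'/\Gamma$. The net ridge penalty is therefore $\Lambda-\mu$.

### 2.2 Intuitive Cause of the Cancellation

Fitting a fraction $\psi$ of the noise with the weak features requires a norm of about $\psi\sigma/\sqrt\Lambda$. For small $\Lambda$ this dominates the norm of the signal, and it leads to
$$\mu\approx(L-1)\Lambda\,\frac{1-\psi}{\psi}.$$
The weak features cause the bias, and they also set the speed at which noise is fitted. Both penalties are thus proportional to $\Lambda$, and they cancel at $\psi=1-1/L$ whatever the value of $\Lambda$.

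## 3 THE MODEL

### 3.1 Model Settings

We observe $n$ independent samples
$$x_i\sim\mathcal N(0,\Sigma),\qquad y_i=x_i^\top\alpha^*+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),$$
with $\xi_i$ independent of $x_i$. The covariance $\Sigma=\Sigma_H\oplus\Sigma_T$ has a $k$-dimensional *head* and a *tail*, and $\alpha^*=(h^*,0)$. The excess testing loss, or risk, is $\mathcal R(\alpha)=(\alpha-\alpha^*)^\top\Sigma(\alpha-\alpha^*)$. For a confidence parameter $b\ge1$, set
$$\Lambda=\frac{\operatorname{tr}\Sigma_T}{n},\qquad \varepsilon^2=\frac{k+b}{n}+\frac{n\|\Sigma_T\|}{\operatorname{tr}\Sigma_T}.$$
Small $\varepsilon$ means that the head has dimension much less than $n$ and the tail has effective rank much greater than $n$.

We assume that $\sigma$, $\|h^*\|$ and the eigenvalues of $\Sigma_H$ lie in $[1/\kappa,\kappa]$, and that $0<\Lambda\le\kappa$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa$ and the depth.

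Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $K=XX^\top/n$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$. For a predictor $\alpha$, write
$$f=X\alpha,\qquad r=y-f,\qquad g=X^\top r/n,$$
and let $h$ be the head of $\alpha$.

A network of depth $L$ computes $\alpha^\top=W_L\cdots W_1$, where $W_L$ is a row vector and the hidden layers have any common width. All layers follow gradient flow on $\frac12\|r\|_n^2$, starting from
$$W_1=0,\qquad W_j=s_jO_j\quad(2\le j\le L).\tag{3.1}$$
Here $O_j$ has orthonormal rows, and the *scales* $s_j>0$ are arbitrary. The initial predictor is zero and training is equivariant under rotations of the input, so the network is not told where the head is.

### 3.2 Radial Reparametrization

**Lemma 3.1.** *Suppose $K$ is invertible. Under (3.1),*
$$\alpha=\Gamma w,\qquad \Gamma=\prod_{j=2}^L(s_j^2+\|w\|^2)^{1/2},\qquad \frac{dw}{dt}=\Gamma g,\qquad w(0)=0.\tag{3.2}$$
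*Let a prime denote differentiation in the time $\tau$ given by $d\tau=\Gamma^2dt$, and put $\mu=\Gamma'/\Gamma$. Then $\alpha'=g+\mu\alpha$, and for $\alpha\neq0$,*
$$\mu=(\ell-1)\frac{\langle f,r\rangle_n}{\|\alpha\|^2},\qquad \ell=1+\sum_{j=2}^L\frac{\|w\|^2}{s_j^2+\|w\|^2}\in[1,L].\tag{3.3}$$
*The residual $\|r\|_n$ decreases to zero, and $\alpha$ converges to the minimum norm interpolant.*

We call $\ell$ the *effective depth*. As the scales vanish, the map in (3.2) becomes the reparametrization $\alpha=\|w\|^{L-1}w$ of Ren et al. (2024). The next result shows that an extra layer costs nothing, and that the form (3.1) is immaterial for small initializations.

**Proposition 3.2.** *Fix data with $K$ invertible.*

*(i) Let $\alpha(t)$ be the depth-$L$ flow with scales $s_2,\dots,s_L$. Let $\alpha_N(t)$ be the depth-$(L+1)$ flow with scales $N^{-1/L}s_2,\dots,N^{-1/L}s_L,N$. Then $\alpha_N(N^{-2/L}t)\to\alpha(t)$ as $N\to\infty$.*

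*(ii) Let $L\ge2$ and $0<v<\|y\|_n$. Take any sequence of initial weights tending to zero, not necessarily of the form (3.1), whose flows reach $\|r\|_n=v$. The predictors at that moment converge to a limit that does not depend on the sequence.*

Both results are proved in Appendix A.

### 3.3 Main Results

For small $\Lambda$ and small scales, training can be pictured in three phases:

- **I. Fitting the signal.** The head is learned quickly, up to a bias.
- **II. Fitting the noise.** The norm grows slowly, and the head follows the net penalty $\Lambda-\mu$.
- **III. Interpolation.** The norm stops growing, $\mu$ vanishes, and all depths reach the same predictor.

The theorems below assume $\varepsilon\le c$. They hold on an event $\mathcal E$ of probability at least $1-Ce^{-b}$, which depends only on the data (Lemma B.1).

#### 3.3.1 The Shrinkage Barrier

A *shrinkage estimator* is a vector $\alpha$ in the row space of $X$ with $X\alpha=\varphi(K)y$, where $|\varphi|\le1$ and the function $\varphi$ may depend on the data. The class contains:

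- shallow gradient flow at any time;
- gradient descent from zero with steps at most $1/\|K\|$;
- ridge regression with nonnegative penalty, and principal component regression;
- the limit of every network in Lemma 3.1.

**Theorem 3.3.** *On $\mathcal E$, every shrinkage estimator satisfies $\mathcal R(\alpha)^{1/2}\ge c\Lambda-C\varepsilon$.*

Bounds of this kind are known for ridge regression and gradient descent (Tsigler and Bartlett, 2023; Wu et al., 2025). Appendix B gives a short proof for the whole class.

#### 3.3.2 The Noise-Fitting Phase

In Phase II the testing loss is an explicit function of the training loss.

**Theorem 3.4.** *Fix $\bar\rho\in[1/2,1)$, on which the constants may also depend. Suppose $\Lambda\le c$ and $s_j\le\sqrt\Lambda$ for all $j$. For $\rho\in(0,\bar\rho]$, let $\alpha_\rho$ be the predictor at the time when $\|r\|_n=\rho\sigma$. On $\mathcal E$, uniformly in $\rho$,*
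$$\mathcal R(\alpha_\rho)^{1/2}=\Lambda\,\frac{|1-L\rho|}{1-\rho}\,\|\Sigma_H^{-1/2}h^*\|+O(\Lambda^2+\varepsilon).\tag{3.4}$$
*In particular, for $L\ge2$, stopping when $\|r\|_n^2=\sigma^2/L^2$ gives $\mathcal R\le C(\Lambda^4+\varepsilon^2)$.*

**Remark 3.5.**

- For $L=1$ the leading term of (3.4) does not depend on $\rho$. For $L\ge2$ it vanishes at $\rho=1/L$ and returns to the shallow value as $\rho\to0$. An analysis of the limit therefore cannot detect the effect.
- The discrepancy principle (Morozov, 1966) stops when the residual reaches $\sigma$. Our rule divides this level by the depth, and needs no knowledge of $\Sigma$, $\Lambda$ or $h^*$.
- Take $k,b$ fixed and $\Sigma_T=n^{-5/4}I_{n^2}$, so that $\Lambda=n^{-1/4}$. Every shrinkage estimator has risk $\Omega(n^{-1/2})$. The stopped network has risk $O(1/n)$, the rate of least squares with the head known.

The proof, in Appendix C, treats the head as a fast variable that tracks the slowly changing value of $\mu$.

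#### 3.3.3 The Depth Hierarchy

To distinguish consecutive depths, we keep $\Lambda$ of constant order. Consider the single-spike model
$$k=1,\qquad \Sigma_H=1,\qquad h^*=1,\qquad n=\theta\operatorname{tr}\Sigma_T,\tag{3.5}$$
in which $\theta=1/\Lambda$ is the normalized sample size. Define
$$\Phi_L(\psi)=\theta\psi\int_0^1(1-\psi+\psi x^L)^{\theta/L}dx,\qquad F_L(\theta)=\Phi_L(1-1/L).\tag{3.6}$$
We show in Appendix D that, under strong noise and small scales, $\Phi_L(\psi)$ approximates the head coefficient once a fraction $\psi$ of the noise has been fitted. Consistency requires this coefficient to reach $1$.

**Lemma 3.6.** *For each $L\ge2$ there is $\theta_L$ such that $F_L(\theta)-1$ has the sign of $\theta-\theta_L$. Moreover $4<\theta_2<6$, and $\theta_L$ decreases strictly to $1$.*

**Theorem 3.7.** *In the model (3.5), fix $L\ge2$ and $\theta\ne\theta_L$. There is $\sigma_0(L,\theta)$ such that for each $\sigma\ge\sigma_0$ the following hold on $\mathcal E$ when $\varepsilon\le c$, with constants depending on $L,\theta,\sigma$.*

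*(a) If $\theta<\theta_L$, then $\mathcal R(\alpha(t))\ge c$ for all scales $s_2,\dots,s_L$ and all $t\ge0$.*

*(b) If $\theta>\theta_L$ and $s_j=1/\sigma$ for all $j$, there is a deterministic time $t_*(L,\theta,\sigma)$ with $\mathcal R(\alpha(t_*))\le C\varepsilon^2$.*

The lower bound allows the scales and the time to be chosen with knowledge of both the data and $\alpha^*$.

**Corollary 3.8.** *For every $L\ge1$ there are $\theta,\sigma>0$ with the following property. In the model (3.5) with $\Sigma_T=(\theta n)^{-1}I_{n^2}$, for all large $n$ and with probability at least $0.99$:*

- *depth $L+1$, with fixed scales and a fixed stopping time, has risk $O(1/n)$;*
- *every depth at most $L$ has risk $\Omega(1)$ for all scales and times, as does every shrinkage estimator;*
- *ridge regression has risk $\Omega(n^{-1/2})$ for every real penalty, including negative ones.*

Together with Proposition 3.2(i), this answers both questions of Section 1.

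## 4 DISCUSSIONS

Depth can improve generalization without changing either expressivity or the limit of training. The radial coupling turns the growth of the norm during overfitting into a correction of the bias, and each further layer enlarges the set of problems on which the correction can be made complete.

Our results have three limitations. The lower bound for deep networks covers all scales in (3.1), but not arbitrary initial weights. The thresholds $\theta_L$ are established for sufficiently strong noise, whereas Theorem 3.4 holds at every fixed positive noise level. Finally, the analys is in continuous time, and large steps may produce overshoot of their own.

## A MISSING PROOFS FOR THE REPARAMETRIZATION

**Proof of Lemma 3.1.** Define unit vectors $e_L=1$ and $e_{j-1}=O_j^\top e_j$. Consider weights of the form
$$W_1=e_1w^\top,\qquad W_j=s_jO_j+(a_j-s_j)e_je_{j-1}^\top .$$
They satisfy $W_je_{j-1}=a_je_j$ and $W_j^\top e_j=a_je_{j-1}$. Hence $\alpha=\Gamma w$ with $\Gamma=\prod_{j\ge2}a_j$.

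The negative gradients in $W_1$ and $W_j$ are $\Gamma e_1g^\top$ and $\big(\prod_{i\ne j}a_i\big)\langle w,g\rangle e_je_{j-1}^\top$. The form is therefore preserved by the flow, with $\dot w=\Gamma g$ and $a_j\dot a_j=\langle w,\dot w\rangle$. Thus $a_j^2=s_j^2+\|w\|^2$, which proves (3.2).

Differentiating gives
$$\dot\alpha=\Gamma^2g+\frac{\dot\Gamma}{\Gamma}\alpha,\qquad \frac{\dot\Gamma}{\Gamma}=\sum_j\frac{\langle w,\dot w\rangle}{a_j^2}=(\ell-1)\Gamma^2\frac{\langle\alpha,g\rangle}{\|\alpha\|^2}.$$
Since $\langle\alpha,g\rangle=\langle f,r\rangle_n$, we obtain (3.3). Also,
$$\tfrac12\big(\|r\|_n^2\big)'=-\langle g,\alpha'\rangle\le-\|g\|^2\le-\lambda_{\min}(K)\|r\|_n^2 .$$
The vector $\alpha$ stays in the row space of $X$, so $\alpha$ and $w$ are bounded. Therefore $\Gamma$ is bounded above and away from zero, and both clocks run over $[0,\infty)$. The limit is the unique interpolant in the row space. ∎

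**Proof of Proposition 3.2.** (i) In the deeper network put $w=N^{-1/L}\tilde w$ and $t=N^{-2/L}\tilde t$. Then (3.2) becomes $\alpha=\Gamma_N\tilde w$ and $d\tilde w/d\tilde t=\Gamma_Ng$, where
$$\Gamma_N=\big(1+N^{-2-2/L}\|\tilde w\|^2\big)^{1/2}\prod_{j=2}^L(s_j^2+\|\tilde w\|^2)^{1/2}.$$
The claim follows from the continuous dependence of solutions on parameters.

(ii) Gradient flow conserves $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ and the restriction of $W_1$ to $\ker X$. Call the weights *balanced* if all these vanish. As $W_L$ is a row, balanced weights have the form $W_1=e_1w^\top$ and $W_j=\|w\|e_je_{j-1}^\top$, with unit vectors $e_j$ and with $w$ in the row space of $X$. Then $\alpha=\|w\|^{L-1}w$, and the flow is $\dot w=\|w\|^{L-1}g$.

The given trajectories are uniformly bounded. Otherwise, normalize a sequence of weights on them whose norms diverge. Since $X\alpha$ is bounded along the flows, a subsequence converges to nonzero balanced weights with $X\alpha=0$, which is impossible.

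Shift time so that the level $v$ is reached at time zero. The shifts diverge because the origin is an equilibrium. Any subsequence therefore has a further subsequence converging locally uniformly to a bounded balanced trajectory on $(-\infty,0]$, along which $\|r\|_n\ge v$. Its accumulation points as $t\to-\infty$ are critical and have $g\ne0$. Hence $w\to0$ as $t\to-\infty$.

Up to a change of time, this trajectory is an orbit of the vector field
$$w\mapsto X^\top(y-X\|w\|^{L-1}w)/n .$$
The field is locally Lipschitz and nonzero at the origin, so the orbit is the unique one issuing from the origin. The residual decreases strictly along it, so $v$ determines the point. ∎

## B MISSING PROOFS FOR THE SHRINKAGE BARRIER

Split $X=(H\;\,T)$ into head and tail. Set
$$S=H^\top H/n,\qquad \hat h=S^{-1}H^\top y/n,\qquad E=TT^\top/n-\Lambda I,$$
so that $K=HH^\top/n+\Lambda I+E$. Let $\Pi$ be the orthogonal projection onto the column space of $H$, and write $v_\perp=v-\Pi v$.

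**Lemma B.1.** *If $\varepsilon\le c$, the following event $\mathcal E$ has probability at least $1-Ce^{-b}$:*
$$\|E\|\le C\varepsilon\Lambda,\qquad \|S-\Sigma_H\|+\|\hat h-h^*\|+\big|\|y_\perp\|_n-\sigma\big|\le C\varepsilon .$$

*Proof.* For a fixed unit vector $v$, the variable $v^\top TT^\top v$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma_T$. By Bernstein's inequality, it is within $C\big((z\operatorname{tr}\Sigma_T^2)^{1/2}+z\|\Sigma_T\|\big)$ of $\operatorname{tr}\Sigma_T$ with probability at least $1-2e^{-z}$. Take $z=4n$ and a union bound over a $1/4$-net of size $9^n$. Since $\operatorname{tr}\Sigma_T^2\le\|\Sigma_T\|\operatorname{tr}\Sigma_T$ and $b\le n$, this bounds $E$.

The standard covariance bound gives $\|S-\Sigma_H\|\le C\sqrt{(k+b)/n}$ with probability at least $1-2e^{-b}$ (Vershynin, 2018, Theorem 4.6.1). Conditionally on $H$, we have $\hat h-h^*\sim\mathcal N(0,\sigma^2S^{-1}/n)$ and $n\|y_\perp\|_n^2/\sigma^2\sim\chi^2_{n-k}$. Bernstein's inequality gives the remaining two bounds. ∎

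From now on we work on $\mathcal E$.

**Lemma B.2.** *If $\alpha$ is in the row space of $X$ and $\|f\|_n\le2\|y\|_n$, then $\|h\|\le C$ and*
$$(S+\Lambda)h=H^\top f/n+O(\varepsilon),\tag{B.1}$$
$$\mathcal R(\alpha)^{1/2}=\|\Sigma_H^{1/2}(h-h^*)\|+O(\varepsilon),\tag{B.2}$$
$$\Lambda\|\alpha\|^2=(1+O(\varepsilon))\big(\|f_\perp\|_n^2+\omega\|\Pi f\|_n^2\big)\quad\text{for some }0\le\omega\le\min(1,C\Lambda).\tag{B.3}$$

*Proof.* Put $\zeta=K^{-1}f$, so that $\alpha=X^\top\zeta/n$ and $h=H^\top\zeta/n$. Since $K\succeq\Lambda I/2$, we have $\|\zeta\|_n\le C/\Lambda$. Multiplying $f=K\zeta$ by $H^\top/n$ gives
$$H^\top f/n=(S+\Lambda)h+H^\top E\zeta/n .$$
This proves (B.1) and the bound on $h$.

Next, $\|\alpha\|^2=\langle f,K^{-1}f\rangle_n\le C/\Lambda$. The tail thus contributes at most $C\|\Sigma_T\|/\Lambda\le C\varepsilon^2$ to the risk, which proves (B.2).

Finally, $K$ lies between $(1\pm C\varepsilon)(HH^\top/n+\Lambda I)$. Inverting these inequalities gives (B.3). ∎

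**Proof of Theorem 3.3.** The contraction $\varphi(K)$ commutes with $K-\Lambda I$, so
$$\|(K-\Lambda I)f\|_n\le\|(K-\Lambda I)y\|_n .$$
For any $v$ we have $\|HH^\top v/n\|_n=\|S^{1/2}H^\top v/n\|$. By (B.1) and $H^\top y/n=S\hat h$,
$$\|S^{1/2}(S+\Lambda)h\|\le\|S^{3/2}\hat h\|+C\varepsilon .$$
On the other hand,
$$\|S^{1/2}(S+\Lambda)\hat h\|\ge(1+\Lambda/\|S\|)\,\|S^{3/2}\hat h\| .$$
Subtracting gives $\|h-\hat h\|\ge c\Lambda-C\varepsilon$. The theorem follows from Lemma B.1 and (B.2). ∎

## C MISSING PROOFS FOR THE NOISE-FITTING PHASE

### C.1 Fast and Slow Variables

This subsection holds for all scales and all $\Lambda\le\kappa$. Along the flow $\|r\|_n\le\|y\|_n$, so Lemma B.2 applies. From $\alpha'=g+\mu\alpha$ and (B.1),
$$f'=Kr+\mu f,\qquad h'=S(\hat h-h)+(\mu-\Lambda)h+O(\varepsilon).\tag{C.1}$$
Define the slow variable $\psi$ by
$$\psi'=\Lambda+(\mu-\Lambda)\psi,\qquad\psi(0)=0.\tag{C.2}$$

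**Lemma C.1.** *Suppose $Z(0)=0$ and $Z'=(\mu-a)Z+\Lambda q$, where $a\ge\Lambda$ is constant. Then $\|Z(\tau)\|\le\psi(\tau)\sup_{[0,\tau]}\|q\|$. If $Z$ is scalar, then also $Z(\tau)\le\psi(\tau)\sup_{[0,\tau]}\max(q,0)$.*

*Proof.* Since $\mu=\Gamma'/\Gamma$,
$$Z(\tau)=\Lambda\int_0^\tau\frac{\Gamma(\tau)}{\Gamma(z)}e^{-a(\tau-z)}q(z)\,dz .$$
The kernel is positive and decreasing in $a$. The choice $a=\Lambda$, $q=1$ gives $\psi$. ∎

The vector $Z=f_\perp-\psi y_\perp$ solves $Z'=(\mu-\Lambda)Z+(Er)_\perp$. Therefore
$$\|f_\perp-\psi y_\perp\|_n\le C\varepsilon\psi .\tag{C.3}$$
As $f$ is bounded, it follows that $0<\psi\le C$ for all $\tau>0$.

### C.2 Proof of Theorem 3.4

Put $\psi_0=(1-\bar\rho)/4$ and $\delta=\Lambda+\varepsilon$.

*Step 1: separation of time scales.* Whenever $\psi\ge\psi_0$, (B.3) and (C.3) give $\|\alpha\|^2\ge c/\Lambda$. For small $\Lambda$ this forces $\|w\|\ge1$, because $s_j\le1$. By (3.3) and (C.2),
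$$|\mu|+|\psi'|\le C\Lambda,\qquad 0\le L-\ell\le L\Lambda\qquad\text{whenever }\psi\ge\psi_0.\tag{C.4}$$

*Step 2: the effective penalty.* Suppose $\psi(\tau)\ge2\psi_0$. Since $\psi(0)=0$, (C.4) shows that $\psi\ge\psi_0$ on a preceding interval of length $c/\Lambda$. On this interval, (C.1) gives
$$(\Pi r)'=-(HH^\top/n)\,\Pi r+O(\Lambda).$$
The matrix $HH^\top/n$ is at least $cI$ on the range of $\Pi$. Hence $\|\Pi r(\tau)\|_n\le Ce^{-c/\Lambda}+C\Lambda\le C\Lambda$. With (B.3) and (C.3), this yields
$$\langle f,r\rangle_n=\sigma^2\psi(1-\psi)+O(\delta),\qquad \Lambda\|\alpha\|^2=\sigma^2\psi^2+O(\delta).$$
Consequently, whenever $\psi\ge2\psi_0$,
$$\|r\|_n=\sigma|1-\psi|+O(\delta),\qquad \mu=(L-1)\Lambda\frac{1-\psi}{\psi}+O(\Lambda\delta).\tag{C.5}$$

*Step 3: the stopping time.* Let $\tau_\rho$ be the time at which $\|r\|_n=\rho\sigma$. It exists because $\|y\|_n\ge\sigma-C\varepsilon>\bar\rho\sigma$. At that time, (C.3) gives $|1-\psi|\le\rho+C\varepsilon$, so $\psi\ge3\psi_0$. By (C.5), $|1-\psi|=\rho+O(\delta)$.

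If $\psi(\tau_\rho)>1$, then $\psi=1$ at an earlier time, when the residual was $O(\delta)$. Monotonicity of the residual then gives $\rho=O(\delta)$. In either case, $\psi(\tau_\rho)=1-\rho+O(\delta)$.

For $0\le z\le c/\Lambda$, (C.4) gives $\psi(\tau_\rho-z)\ge2\psi_0$ and $\psi(\tau_\rho-z)=1-\rho+O(\delta+\Lambda z)$. By (C.5),
$$\mu(\tau_\rho-z)-\Lambda=\nu+O(\Lambda\delta+\Lambda^2z),\qquad \nu:=\Lambda\frac{L\rho-1}{1-\rho}.\tag{C.6}$$

*Step 4: the head.* Let $\Delta=h-\hat h-\nu S^{-1}\hat h$, which is bounded. On the same interval, (C.1) gives
$$\Delta'=-\big(S-(\mu-\Lambda)I\big)\Delta+(\mu-\Lambda-\nu)\hat h+O(\Lambda^2+\varepsilon).$$
The matrix in parentheses is at least $cI$. By (C.6),
$$\|\Delta(\tau_\rho)\|\le Ce^{-c/\Lambda}+C\int_0^\infty e^{-cz}\big(\Lambda^2(1+z)+\varepsilon\big)\,dz\le C(\Lambda^2+\varepsilon).$$
Thus $h-h^*=\nu\Sigma_H^{-1}h^*+O(\Lambda^2+\varepsilon)$ at time $\tau_\rho$, and (B.2) gives (3.4). ∎

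## D MISSING PROOFS FOR THE DEPTH HIERARCHY

### D.1 Proof of Lemma 3.6

Write $\Phi_L=\psi Q$, where
$$Q=\theta\int_0^1A^{\theta/L}dx,\qquad A=1-\psi+\psi x^L .$$
The function $Q$ is smooth on $[0,1)$, and $Q_\psi\le0$. Using $\psi\,\partial_\psi A=A-1$ and $x\,\partial_xA=L(A-1+\psi)$, we find
$$(1+\theta\psi)Q+L\psi(1-\psi)Q_\psi=\theta\int_0^1\partial_x\big(xA^{\theta/L}\big)\,dx=\theta.\tag{D.1}$$
With $m_L=(L-1)(1-\psi)/\psi$, this is equivalent to
$$L(1-\psi)\,\partial_\psi(\Phi_L-1)=(m_L-1-\theta)(\Phi_L-1)+(m_L-1).$$
The forcing term $m_L-1$ is positive for $\psi<1-1/L$. Therefore
$$\Phi_L(\psi)\ge1\text{ for some }\psi<1-1/L\quad\Longrightarrow\quad F_L(\theta)>1.\tag{D.2}$$

*Existence and uniqueness.* At $\psi=1-1/L$, substitute $A=e^{-Lz}$. With $z_L=(\log L)/L$,
$$F_L(\theta)=\theta\int_0^{z_L}e^{-\theta z}J(z)\,dz,\qquad J=\frac{1+(L-1)x^L}{L\,x^{L-1}} .$$
The function $J$ is integrable and independent of $\theta$. By the inequality of arithmetic and geometric means, $J>1$ for $z>0$. Hence
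$$e^{\theta z_L}\big(F_L(\theta)-1\big)=\theta\int_0^{z_L}e^{\theta(z_L-z)}(J-1)\,dz-1$$
increases strictly from $-1$ to $+\infty$. Its zero is $\theta_L$.

*Monotonicity.* The quantity $A^{1/L}$ is the power mean of order $L$ of $1$ and $x$, with weights $1-\psi$ and $\psi$. It increases strictly with $L$ for $x<1$, so $\Phi_{L+1}>\Phi_L$ on $(0,1)$. At $\theta=\theta_L$ we obtain $\Phi_{L+1}(1-1/L)>1$. By (D.2) at depth $L+1$, we have $F_{L+1}(\theta_L)>1$, that is, $\theta_{L+1}<\theta_L$.

*Values.* The bounds $\theta(1-1/L)L^{-\theta/L}\le F_L(\theta)<\theta$ show that $\theta_L>1$ and $\theta_L\to1$. Direct integration gives $F_2(4)=14/15$ and $F_2(6)=36/35$. ∎

### D.2 Proof of Theorem 3.7

We write $C_0$ and $O_0(\cdot)$ for constants that depend only on $L$ and $\theta$. We first choose $\sigma\ge1$ large. We then take $\varepsilon$ so small that each $O(\varepsilon)$ term, whose constant may depend on $\sigma$, is at most $\sigma^{-2}$.

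*Step 1: a planar system.* Use the slow time $u=\Lambda\tau$, and put $m=\mu/\Lambda$. By (C.1),
$$\frac{dh}{du}=\theta+(m-1-\theta)h+O(\varepsilon),\tag{D.3}$$
$$\frac{d\,\Pi f}{du}=(m-1-\theta S)\Pi f+(1+\theta S)\Pi y+O(\varepsilon).$$
Since $\|\Pi y\|_n=1+O(\varepsilon)$, Lemma C.1 gives $\|\Pi f\|_n\le C_0\psi$. Also $\|f_\perp\|_n\le\|y_\perp\|_n+\|y\|_n$, so (C.3) gives $\psi\le3$. By (B.3) and (C.3),
$$\langle f,r\rangle_n=\psi\big(\sigma^2(1-\psi)+O_0(1)\big),\qquad \Lambda\|\alpha\|^2=\psi^2\big(\sigma^2+O_0(1)\big).$$
Substituting into (3.3) and (C.2), we obtain
$$m\psi=(\ell-1)(1-\psi)+\eta,\qquad \frac{d\psi}{du}=\ell(1-\psi)+\eta,\qquad|\eta|\le C_0\sigma^{-2}.\tag{D.4}$$
These estimates are uniform in time and in the scales.

*Step 2: comparison with $\Phi_L$.* Fix $\psi_1\in(0,1)$ depending only on $L$ and $\theta$. For large $\sigma$, (D.4) shows that $d\psi/du\ge(1-\psi_1)/2$ whenever $\psi\le\psi_1$. Thus $\psi$ reaches $\psi_1$ at a finite time $u_1$ and stays above $\psi_1$ afterwards.

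On $[0,u_1]$, let $B=h-\Phi_L(\psi)$, so that $B(0)=0$. By (D.3) and (D.4),
$$\frac{dB}{du}=(m-1-\theta)B+\theta-(1+\theta\psi)Q-\ell\psi(1-\psi)Q_\psi-\eta\psi Q_\psi+O(\varepsilon).$$
The identity (D.1) reduces this to
$$\frac{dB}{du}=(m-1-\theta)B+(L-\ell)\,\psi(1-\psi)Q_\psi+O_0(\sigma^{-2}).\tag{D.5}$$
The middle term is nonpositive, whatever the scales.

*Step 3: part (a).* Here $F_L(\theta)<1$. By (D.2) and continuity, we can choose $\psi_1\in(1-1/L,1)$ with $\max_{[0,\psi_1]}\Phi_L<1$. Lemma C.1 applied to (D.5) gives $B\le C_0\sigma^{-2}$. For large $\sigma$, it follows that $h\le1-c_1$ on $[0,u_1]$, where $c_1=c_1(L,\theta)>0$.

For $u\ge u_1$ and large $\sigma$, (D.4) gives
$$m\le(L-1)\frac{1-\psi_1}{\psi_1}+C_0\sigma^{-2}\le1-c_2,$$
with $c_2=c_2(L,\theta)>0$. Whenever $h\ge0$, (D.3) then yields
$$\frac{dh}{du}\le\theta(1-h)-c_2h+O(\varepsilon).$$
After decreasing $c_1$, the right side is negative for $h\ge1-c_1$. Hence $h\le1-c_1$ at all times, and $\mathcal R\ge c_1^2$.

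*Step 4: overshoot in part (b).* Take $\psi_1=1-1/L$, and put $a^2=\sigma^{-2}+\|w\|^2$. Then $L-\ell=(L-1)\sigma^{-2}a^{-2}$. On $[0,u_1]$ we have both $\psi\le1$ and $\psi\le C_0\|\alpha\|\le C_0a^L$. Since $L\ge2$, these imply $\psi\le C_0a^2$, and so $(L-\ell)\psi\le C_0\sigma^{-2}$.

Lemma C.1 and (D.5) now give $|B|\le C_0\sigma^{-2}$. For large $\sigma$,
$$h(u_1)\ge F_L(\theta)-C_0\sigma^{-2}>1 .$$
Thus $h$ passes through $1$.

*Step 5: a deterministic time.* Steps 1, 2 and 4 use the data only through the inequalities of Lemma B.1. They therefore apply to the two-sample data set
$$H=\sqrt2\,(1,0)^\top,\qquad T=\sqrt{2\Lambda}\,I_2,\qquad y=\sqrt2\,(1,\sigma)^\top,$$
for which all the errors in that lemma vanish. Let $t_*$ be the first time, in the original clock, at which this reference flow has $h=1$. It depends only on $L,\theta,\sigma$.

For the actual data, $p=Xw$ solves
$$\dot p=\Gamma K(y-\Gamma p),\qquad \Gamma=\big(\sigma^{-2}+\langle p,K^{-1}p\rangle_n\big)^{(L-1)/2},\qquad p(0)=0,\tag{D.6}$$
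and $f=\Gamma p$. On $\mathcal E$, the pair $(K,y)$ is within $O(\varepsilon)$ of
$$K^\circ=\Pi+\Lambda I,\qquad y^\circ=\frac{H}{\|H\|_n}+\sigma\frac{y_\perp}{\|y_\perp\|_n}.$$
The solution of (D.6) for $(K^\circ,y^\circ)$ stays in the plane spanned by $H$ and $y_\perp$, where it is an isometric copy of the reference solution.

Both solutions are bounded by a constant, since $\|f\|_n\le C$ and $\Gamma\ge\sigma^{1-L}$. On bounded sets with $K\succeq\Lambda I/2$, the vector field in (D.6) is Lipschitz in $(p,K,y)$, with a constant independent of $n$. By Grönwall's inequality, the two values of $f(t_*)$ differ by $O(\varepsilon)$. Then (B.1) gives $h(t_*)=1+O(\varepsilon)$, and (B.2) completes the proof. ∎

### D.3 Proof of Corollary 3.8

Choose $\theta\in(\theta_{L+1},\theta_L)$, with the convention $\theta_1=\infty$. Choose $\sigma$ large enough for Theorem 3.7 at every depth from $2$ to $L+1$. Fix $b$ so that $\mathbb P(\mathcal E)\ge0.99$. Then $\varepsilon^2=(2+b)/n$, and the first two claims follow from Theorem 3.3, Lemma 3.6 and Theorem 3.7.

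A ridge estimator with penalty $\lambda\in\mathbb R$ has the form $\alpha=X^\top\zeta/n$, where $(K+\lambda I)\zeta=y$. Its tail contributes
$$\frac\Lambda n\,\langle\zeta,(\Lambda I+E)\zeta\rangle_n\ge\frac cn\|\zeta\|_n^2$$
to the risk, so $\|\zeta\|_n\le C\sqrt{n\mathcal R}$. We may assume $\mathcal R\le1/4$, which gives $h\ge1/2$.

Multiplying the ridge equation by $H^\top/n$, we get
$$(\Lambda+\lambda)h=S(\hat h-h)+O(\varepsilon\|\zeta\|_n),$$
and hence $|\Lambda+\lambda|\le C(\sqrt{\mathcal R}+n^{-1/2})$. Multiplying it by $I-\Pi$ instead, we get
$$\frac\sigma2\le\big(|\Lambda+\lambda|+C\varepsilon\big)\|\zeta\|_n\le C\big(\sqrt n\,\mathcal R+\sqrt{\mathcal R}\big).$$
Therefore $\mathcal R\ge cn^{-1/2}$. ∎
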